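# Sharp Size Bounds for Quadratic Alternative Theorems with Trust-Region Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar, Lee and Li proved that Gordan's alternative holds for any finite number of quadratic functions on $\mathbb R^n$ whose coefficient matrices are Z-matrices. These functions occupy a solid angle $2^{-n(n+1)/2}$. We determine how much larger a class of functions with this property can be, if it must allow arbitrary constant terms and contain the ball constraints $\|x\|^2-\Delta^2$. The supremum of the solid angles is $e^{-(\Gamma+o(1))n}$, where $\Gamma=1.0385\ldots$ is given by a one-dimensional maximization. An explicit class attains this rate, and under the Slater condition it admits a Lagrange multiplier characterization of global optimality. We then require two-sided norm constraints on each block of a partition of $n\ge3$ variables into $k\ge 2$ blocks. The supremum becomes $e^{-\Theta(kn)}$, whatever the block sizes, and for $k=n$ the Z-matrices attain it.

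## 1 Introduction

A theorem of the alternative converts the unsolvability of an inequality system into the existence of multipliers. For quadratic functions such a theorem always holds for two inequalities and can fail for three. To allow arbitrarily many inequalities, one has to restrict the functions. Jeyakumar, Lee and Li [7, Theorem 5.2] showed that it is enough for each coefficient matrix to be a Z-matrix, that is, to have non-positive off-diagonal entries.

Three features make this result useful. The hypothesis is tested on each function separately. It ignores constant terms, so it applies to $f-f(\bar x)$ and yields optimality conditions. It also admits the ball constraint, so it applies to trust-region problems [7, Section 5.2]. We ask how large a class with these three features can be. We measure size by the solid angle, the fraction of the unit sphere of coefficient matrices that the class covers.

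The sign conditions of Kim and Kojima [8] and of Sojoudi and Lavaei [15] fix the sign of every off-diagonal entry, so each resulting class has solid angle at most $2^{-n(n+1)/2}$. The convex functions have solid angle $e^{-\Theta(n^2)}$ (see [4]). Recent developments of these classes appear in [3, 9]. Other results impose joint conditions on the whole system, such as common recession directions, eigenvalue multiplicities or pairwise relations between constraints [2, 6, 17]. To our knowledge, no class in the literature with the three features has solid angle $e^{-o(n^2)}$, and no exponential upper bound has appeared.

Our contributions are as follows.

(i) We construct classes $\mathcal T_\kappa$ with the three features, defined by a one-parameter family of linear matrix inequalities. They yield global optimality conditions under the Slater condition.

(ii) We prove that the best possible solid angle of a class with the three features is $e^{-(\Gamma+o(1))n}$, with $\Gamma$ given by (4.1), and that one of the classes $\mathcal T_\kappa$ attains this rate.

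(iii) Z-matrices also admit upper and lower bounds on the norm of any block of variables. If a class must admit these for a given partition into $k\ge2$ blocks, the best solid angle is $e^{-\Theta(kn)}$. Thus the exponent of the Z-matrices has the optimal order precisely when $k$ is of order $n$.

Section 2 collects the tools. Section 3 constructs the new classes. Section 4 proves the sharp rate for one trust region, and Section 5 treats block constraints.

## 2 Preliminaries on Classes of Quadratic Functions

We write $S^n$ for the real symmetric matrices of order $n$, with $A\cdot B=\operatorname{Tr}(AB)$ and $\|A\|^2=A\cdot A$. The spectral norm is $\|A\|_{\rm op}$, and the corank of a matrix is the dimension of its kernel. Throughout, $n\ge2$. We identify $f(x)=\frac12x^TAx+b^Tx+c$ with
$$H_f=\begin{pmatrix}A&b\\ b^T&2c\end{pmatrix}\in S^{n+1}.$$
Put $D_0=\operatorname{diag}(0,\dots,0,1)$ and $D=I-D_0$.

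**Definition 2.1.** A convex cone $\mathcal C\subset S^{n+1}$ containing $\pm D_0$ is a **Gordan class** if, for every $m$ and all $f_1,\dots,f_m\in\mathcal C$, exactly one of the following holds:

(i) $(\exists x\in\mathbb R^n)\ f_i(x)<0,\ i=1,\dots,m$.

(ii) $(\exists\lambda\in\mathbb R^m_+\setminus\{0\})\ (\forall x\in\mathbb R^n)\ \sum_i\lambda_if_i(x)\ge0$.

It is a **trust-region class** if it also contains $D$.

The two statements never hold together. Statement (i) is equivalent to the existence of $y\in\mathbb R^{n+1}$ with $y^TH_{f_i}y<0$ for all $i$, since we may perturb and scale $y$ so that $y_{n+1}=1$. The inequality in (ii) says that $\sum_i\lambda_iH_{f_i}\succeq0$.

The **solid angle** $\omega(\mathcal C)$ is the probability of $\mathcal C$ under a density proportional to $e^{-t\|H\|^2}$. It does not depend on $t>0$, and it equals the probability of $\operatorname{int}\mathcal C$.

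Nothing is lost by requiring a convex cone.

**Lemma 2.1.** *Let $\mathcal S\subset S^{n+1}$ be closed under adding multiples of $D_0$, and suppose that the alternative holds for every finite family in $\mathcal S$. Then the convex cone generated by $\mathcal S$ and $\pm D_0$ is a Gordan class.*

*Proof.* Take finitely many $G_j=\sum_i\mu_{ji}H_i+t_jD_0$, with $H_i\in\mathcal S$ and $\mu_{ji}\ge0$, for which (ii) fails. By separation, there is $X\succeq0$ with $G_j\cdot X<0$ for all $j$. After perturbing and scaling, we may assume $D_0\cdot X=1$.

For $\varepsilon>0$, the matrices $H_i-(H_i\cdot X+\varepsilon)D_0$ belong to $\mathcal S$ and have negative inner product with $X$, so (ii) fails for them. Hence some $y$ with $y_{n+1}=1$ satisfies $y^TH_iy<H_i\cdot X+\varepsilon$ for all $i$. Then $y^TG_jy\le G_j\cdot X+\varepsilon\sum_i\mu_{ji}<0$ when $\varepsilon$ is small. $\square$

The link between simple extreme eigenvalues and hidden convexity is well known; see [5]. We need the following form of it.

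**Lemma 2.2. (Corank Criterion)** *For a convex cone $\mathcal C\subset S^{n+1}$, consider the condition*
$$H\in\operatorname{int}\mathcal C,\quad H\succeq0\quad\Longrightarrow\quad\operatorname{corank}H\le1.\tag{2.1}$$
*Every Gordan class satisfies (2.1). Conversely, if $\mathcal C$ has nonempty interior, contains $\pm I$ and $\pm D_0$, and satisfies (2.1), then it is a Gordan class.*

*Proof.* Suppose that $H\succeq0$ is an interior point with orthonormal null vectors $u,v$. Let $B_1,B_2,B_3$ be the matrices of the forms
$$\xi^2-\eta^2,\qquad-\xi^2-\xi\eta,\qquad-\xi^2+\xi\eta,\qquad\text{where }\xi=u^Ty,\ \eta=v^Ty.$$
These forms are never all negative, and no nontrivial non-negative combination of them is non-negative on $\operatorname{span}\{u,v\}$ [7, Example 4.1]. So both (i) and (ii) fail for the matrices $H+\varepsilon B_i$, which lie in $\mathcal C$ for small $\varepsilon>0$.

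For the converse, suppose that (ii) fails for $H_1,\dots,H_m\in\mathcal C$. Then the maximum of $\lambda_{\min}(\sum_i\lambda_iH_i)$ over the unit simplex is some $-\delta<0$. Fix $G\in\operatorname{int}\mathcal C$ and $\varepsilon>0$, and maximize $\lambda_{\min}(\sum_i\lambda_iH_i+\varepsilon G)$ over the simplex. Call the maximum $\mu$.

By (2.1), $\mu$ is a simple eigenvalue, so it is differentiable at the maximizer. Let $y$ be a unit eigenvector. Differentiating towards each vertex gives $y^T(H_i+\varepsilon G)y\le\mu$. Thus $y^TH_iy\le-\delta+2\varepsilon\|G\|<0$ for small $\varepsilon$. $\square$

Both of our upper bounds use a Gaussian form of the section inequalities of Spingarn [16] and Milman and Pajor [10]. The proof follows their use of log-concavity and Jensen's inequality.

**Lemma 2.3. (Section Inequality)** *Let $\gamma$ be the standard Gaussian measure on a Euclidean space. Let $O$ be a nonempty open convex set, and let $p\in O$ be its barycenter with respect to $\gamma$. For every subspace $V$, with standard Gaussian measure $\gamma_V$,*
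$$\gamma(O)\le e^{-\|p\|^2/2}\,\gamma_V\big((O-p)\cap V\big).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V^\perp$. The function $F(w)=\gamma_V\{v\in V:p+w+v\in O\}$ is log-concave on $V^\perp$, since marginals of log-concave functions are log-concave [13]. By translation and Fubini's theorem,
$$\int_O\frac{e^{\langle p,x\rangle-\|p\|^2/2}}{F(\Pi(x-p))}\,d\gamma(x)=\int_{O-p}\frac{d\gamma(y)}{F(\Pi y)}\le1.$$
The first integrand is log-convex on $O$, hence convex. By Jensen's inequality, the first integral is at least $\gamma(O)e^{\|p\|^2/2}/F(0)$. $\square$

If $g$ is a standard Gaussian vector, $v$ is fixed, $Y\succ0$ and $t>0$, then
$$\mathbb P\big((g+v)^TY(g+v)\le r\big)\le e^{tr/2}\det(I+tY)^{-1/2}.\tag{2.2}$$
This is Markov's inequality for $\exp(-\frac t2(g+v)^TY(g+v))$, whose expectation is largest at $v=0$.

Finally, let $\sigma$ be the semicircle law, with density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$.

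**Lemma 2.4. (Semicircle Law** [1, Chapter 2]**)** *Let $W\in S^{n-1}$ have density proportional to $e^{-n\|W\|^2/4}$. Then $\lambda_{\min}(W)\to-2$ in probability. Moreover, for all $L,\delta>0$ there is $c>0$ such that, for large $n$,*
$$\mathbb P\Big(\Big|\tfrac1n\operatorname{Tr}\varphi(M+W)-\int\varphi\,d\sigma\Big|>\delta\Big)\le e^{-cn^2}$$
*for every fixed $M$ with $\|M\|\le L$ and every $L$-Lipschitz $\varphi$ with $|\varphi|\le L$.*

The second assertion combines Wigner's theorem with Gaussian concentration. By the Hoffman–Wielandt inequality, $\frac1n\operatorname{Tr}\varphi(\cdot)$ is $L/\sqrt n$-Lipschitz, which also accounts for the shift by $M$.

## 3 A New Class of Quadratic Inequality Systems

### 3.1 The Alternative Theorem

We separate the first variable by writing
$$A=\begin{pmatrix}\alpha&a^T\\ a&B\end{pmatrix},\qquad b=\begin{pmatrix}\beta\\ d\end{pmatrix}.$$
For $\kappa>0$, let $\mathcal T_\kappa$ be the set of quadratic functions satisfying
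$$\begin{pmatrix}\dfrac{(1+\tau)^2}{\tau}\,\kappa\beta&(a+\kappa d)^T\\[2mm] a+\kappa d&B-\alpha I+\tau\kappa\beta I\end{pmatrix}\succeq0\qquad\text{for all }\tau>0.\tag{3.1}$$
This forces $\beta\ge0$ and $B\succeq\alpha I$. Put $y=a+\kappa d$. When $\beta>0$ and $B\succeq\alpha I$, a Schur complement with $r=\tau\kappa\beta$ shows that (3.1) is equivalent to
$$r\,y^T(B-\alpha I+rI)^{-1}y\le(r+\kappa\beta)^2\qquad\text{for all }r>0.\tag{3.2}$$
Since $(1+\tau)^2\ge4\tau$, a simple sufficient condition for (3.1) is
$$\beta>0,\qquad4\kappa\beta(B-\alpha I)\succeq yy^T.\tag{3.3}$$

**Theorem 3.1.** *For every $\kappa>0$, $\mathcal T_\kappa$ is a trust-region class. It also contains $-D$.*

*Proof.* By (3.1), $\mathcal T_\kappa$ is a convex cone containing $\pm D$ and $\pm D_0$. By (3.3), it has nonempty interior. It remains to verify (2.1).

An interior point stays in $\mathcal T_\kappa$ when $\beta$ is slightly decreased and $\alpha$ is slightly increased. So at an interior point $\beta>0$, $B\succ\alpha I$, and every matrix in (3.1) is positive definite.

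Suppose that such a point is positive semidefinite with corank at least two. It has a null vector whose last coordinate is zero, so $Au=0$ and $b^Tu=0$ for some $u\ne0$. Since $B\succ\alpha I\succeq0$, the first coordinate of $u$ is nonzero, and we may take $u=(1,w)$. Then
$$a=-Bw,\qquad\alpha=w^TBw,\qquad d^Tw=-\beta.$$
The last equation gives $w\ne0$, so $\alpha>0$. Also $y^Tw=-(\alpha+\kappa\beta)$. For $\tau=\alpha/(\kappa\beta)$, the matrix in (3.1) is
$$\begin{pmatrix}(\alpha+\kappa\beta)^2/\alpha&y^T\\ y&B\end{pmatrix}.$$
Its quadratic form at $(\alpha/(\alpha+\kappa\beta),\,w)$ equals $\alpha-2\alpha+\alpha=0$. This contradicts positive definiteness. $\square$

### 3.2 Global Optimality Conditions

Consider the problem
$$(P)\qquad\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ i=1,\dots,m.$$
The argument of [7, Corollary 5.1] now applies to the new class.

**Corollary 3.1.** *Let $f_0,\dots,f_m\in\mathcal T_\kappa$, and suppose that $f_i(x_0)<0$, $i=1,\dots,m$, for some $x_0$. A feasible point $\bar x$ is a global minimizer of (P) if and only if there is $\lambda\in\mathbb R^m_+$ such that $\lambda_if_i(\bar x)=0$ for $i=1,\dots,m$, and $L=f_0+\sum_i\lambda_if_i$ satisfies $\nabla L(\bar x)=0$ and $\nabla^2L\succeq0$.*

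*Proof.* If $\bar x$ is a global minimizer, then (i) fails for $f_0-f_0(\bar x),f_1,\dots,f_m$, so (ii) holds. Evaluation at $x_0$ shows that the first multiplier is positive. After scaling, $L\ge f_0(\bar x)$ on $\mathbb R^n$. This gives complementarity and shows that $\bar x$ minimizes $L$. Conversely, the conditions imply $f_0(x)\ge L(x)\ge L(\bar x)=f_0(\bar x)$ for every feasible $x$. $\square$

**Example 3.1.** Let $f_0=-x_1^2+x_1+2x_2$, $f_1=x_1^2+x_2^2-1$ and $f_2=x_1x_2-x_2$. Then $f_0\in\mathcal T_1$ by (3.3), while the matrices (3.1) vanish for $f_1$ and $f_2$. The coefficient of $x_2$ occurs with both signs, so no change of signs of the variables produces Z-matrices. The Slater condition holds at $(0,\frac12)$. The multipliers $\lambda=(\frac32,1)$ give $\nabla^2L=\begin{pmatrix}1&1\\1&3\end{pmatrix}$ and certify the global minimizer $(-1,0)$.

## 4 The Sharp Rate for Trust-Region Classes

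For $z\ge2$, let $\Phi(z)=\int\log(z+t)\,d\sigma(t)$. Explicitly,
$$\Phi'(z)=\frac{z-\sqrt{z^2-4}}2\in(0,1],\qquad\Phi(z)=\tfrac12\Phi'(z)^2-\log\Phi'(z).$$
Define
$$\Gamma=1+\frac12\max_{s\ge0}\big[\Phi(2+2s)-\Phi(2+s)-s^2\big].\tag{4.1}$$
The bracket has derivative $1$ at $s=0$. Its second derivative is at most $-2$, because $2+2s+t\le2(2+s+t)$ for $t\ge-2$. So it has a unique maximizer $s>0$, which we fix for this section. With $\mu_0=\Phi'(2+s)$ and $\mu_1=\Phi'(2+2s)$, stationarity reads
$$\mu_1=s+\mu_0/2.\tag{4.2}$$
Put $\kappa_*=\sqrt{\mu_0/(2s)}$. Numerically, $s\approx0.2109$, $\kappa_*\approx1.226$ and $\Gamma\approx1.0385$.

**Theorem 4.1. (Sharp Rate)** *Let $\omega_n$ be the supremum of $\omega(\mathcal C)$ over all trust-region classes in $S^{n+1}$. Then*
$$\lim_{n\to\infty}\frac1n\log\omega_n=\lim_{n\to\infty}\frac1n\log\omega(\mathcal T_{\kappa_*})=-\Gamma.$$

The substitution $f(x)\mapsto t^2f(x/t)$ maps trust-region classes to trust-region classes and replaces $(A,b)$ by $(A,tb)$. Hence $\omega_n$ does not depend on the relative weights that our norm gives to the quadratic and linear terms.

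The theorem follows from Theorem 3.1 and the next two propositions. In both, $\gamma$ denotes the Gaussian measure on pairs $(A,b)$ with density proportional to
$$\exp\big(-n\|A\|^2/4-n\|b\|^2/2\big).$$

### 4.1 The Lower Bound

**Proposition 4.1.** $\omega(\mathcal T_{\kappa_*})\ge e^{-(\Gamma+o(1))n}$.

*Proof.* Write $\kappa=\kappa_*$ and fix $\varepsilon>0$. By (4.2), $1+\kappa^2=\mu_1/s$. Under $\gamma$, the variables $\alpha$, $\beta$, $B$ and $y=a+\kappa d$ are independent, and $y$ has covariance $\frac{\mu_1}{sn}I$. Set
$$Q=B-\lambda_{\min}(B)I\succeq0,\qquad h(r)=r\,y^T(Q+rI)^{-1}y.$$
The function $h$ is concave on $(0,\infty)$. By Lemma 2.4, the empirical eigenvalue distribution of $Q$ converges in probability to the law of $2+t$, where $t\sim\sigma$.

We change the law of $(B,y)$. Under the new law $\nu$, the matrix $B$ keeps its distribution. Given $B$, the vector $y$ is centered Gaussian with covariance $\frac{\mu_1}{sn}\Sigma$, where
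$$\Sigma=(Q+sI)(Q+2sI)^{-1}.$$
Both $h(s)$ and $h'(s)=y^TQ(Q+sI)^{-2}y$ are quadratic forms in $y$ whose matrices have bounded spectral norm. Their conditional variances are therefore $O(1/n)$. Computing their conditional means, we obtain, in $\nu$-probability,
$$h(s)\to\mu_1\int\frac{d\sigma(t)}{2+2s+t}=\mu_1^2,$$
$$h'(s)\to\frac{\mu_1}s\int\frac{(2+t)\,d\sigma(t)}{(2+s+t)(2+2s+t)}=\frac{\mu_1}s(2\mu_1-\mu_0)=2\mu_1.$$
By (4.2), these limits are the value and the slope at $r=s$ of the convex function $(r+\mu_0/2)^2$. Since $h$ lies below its tangent at $s$, with $\nu$-probability tending to one we have
$$h(r)\le\mu_1^2+2\mu_1(r-s)+2\varepsilon r+\varepsilon^2\le(r+\mu_0/2+\varepsilon)^2\quad\text{for all }r>0.\tag{4.3}$$

Since $\Sigma^{-1}-I=s(Q+sI)^{-1}$, the likelihood ratio satisfies
$$\frac1n\log\frac{d\nu}{d\gamma}=-\frac1{2n}\log\det\Sigma-\frac{s\,h(s)}{2\mu_1}\ \longrightarrow\ K:=\frac12\big[\Phi(2+2s)-\Phi(2+s)-s\mu_1\big]$$
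in $\nu$-probability. Therefore the event that (4.3) holds and $\lambda_{\min}(B)\ge-2-\varepsilon$ has $\gamma$-probability at least $e^{-(K+o(1))n}$.

Suppose in addition that $\alpha\le-2-\varepsilon$ and $\kappa\beta\ge\mu_0/2+\varepsilon$. Then $B-\alpha I\succeq Q$, so (4.3) implies (3.2). As $\alpha$ and $\beta$ have variances $2/n$ and $1/n$, independence gives
$$\limsup_{n\to\infty}\Big(-\frac1n\log\omega(\mathcal T_\kappa)\Big)\le\frac{(2+\varepsilon)^2}4+\frac{(\mu_0/2+\varepsilon)^2}{2\kappa^2}+K.$$
As $\varepsilon\to0$, the right side tends to $1+s\mu_0/4+K$, which equals $\Gamma$ by (4.2). $\square$

### 4.2 The Upper Bound

Let $\mathcal C$ be a trust-region class, and let $O$ be the set of pairs $(A,b)$ that occur in $\operatorname{int}\mathcal C$. Then $O$ is open and convex, and $\gamma(O)=\omega(\mathcal C)$. We first show that $O$ avoids the "hard case" of the trust-region subproblem [11].

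**Lemma 4.1.** *If $(A,b)\in O$, $z\ge0$, $A+zI\succeq0$ and $b\in\operatorname{range}(A+zI)$, then $A+zI\succ0$.*

*Proof.* Write $b=(A+zI)x$. Adding $zD$ and changing the constant term shows that
$$\begin{pmatrix}A+zI&b\\ b^T&x^T(A+zI)x\end{pmatrix}\in\operatorname{int}\mathcal C.$$
This matrix is positive semidefinite, with corank $1+\operatorname{corank}(A+zI)$. Now apply Lemma 2.2. $\square$

**Proposition 4.2.** *Uniformly over trust-region classes, $\omega(\mathcal C)\le e^{-(\Gamma-o(1))n}$.*

*Proof.* Since $\Gamma<2$, we may assume $\gamma(O)\ge e^{-2n}$. Let $(M,p)$ be the barycenter of $O$, and put $\theta=-\lambda_{\min}(M)$ and $\eta=\|p\|$. Lemma 2.3 gives $\|M\|^2\le8$. Fix $0<\varepsilon<s/2$.

*Step 1: a family of sections.* For $z>\max\{\theta,0\}$, write
$$x=(M+zI)^{-1}p=\rho e,\qquad\rho\ge0,\quad\|e\|=1,$$
and consider the subspace
$$V=\{(W,Wx):W\in S^n,\ e^TWe=0\}.$$
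Every pair $(A,b)\in(M,p)+V$ satisfies $(A+zI)x=b$. If the pair also lies in $O$, then $A+zI\succ0$. Indeed, otherwise the segment joining it to $(M,p)$ would contain a pair with $A+zI$ positive semidefinite and singular, contrary to Lemma 4.1. Lemma 2.3 now gives
$$\gamma(O)\le e^{-n\|M\|^2/4-n\eta^2/2}\ \mathbb P(M+zI+W\succ0),\tag{4.4}$$
where the probability refers to $\gamma_V$.

In an orthonormal basis starting with $e$, write
$$M=\begin{pmatrix}e^TMe&v^T\\ v&M'\end{pmatrix},\qquad W=\begin{pmatrix}0&g^T\\ g&W'\end{pmatrix}.$$
Since $\|W\|^2=2\|g\|^2+\|W'\|^2$ and $\|Wx\|=\rho\|g\|$, the variables $g$ and $W'$ are independent. The vector $g$ has covariance $I/(n(1+\rho^2))$, and $W'$ is distributed as in Lemma 2.4.

*Step 2: $\theta\ge2-\varepsilon$ for large $n$.* Otherwise we may take $z=2-\varepsilon$. The event in (4.4) then implies $\operatorname{Tr}\varphi(M'+W')=0$ for
$$\varphi(t)=\min\{1,\max\{0,-t-z\}\}.$$
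Since $\int\varphi\,d\sigma>0$, Lemma 2.4 gives $\gamma(O)\le e^{-cn^2}$. This contradicts $\gamma(O)\ge e^{-2n}$.

*Step 3: the choice of section.* By Lemma 4.1, $p\notin\operatorname{range}(M+\theta I)$. Hence $\eta>0$, and $\rho\to\infty$ as $z\downarrow\theta$. Also $\rho\to0$ as $z\to\infty$. We can therefore choose $z$ with $\rho=\eta/s$. Then
$$z-\theta\le e^T(M+zI)e=e^Tp/\rho\le s.$$
Put $Y=M'+W'+(\theta+s)I$. Taking a Schur complement, we see that the event in (4.4) implies
$$Y\succ0,\qquad(v+g)^TY^{-1}(v+g)\le s.$$
Condition on $W'$ with $Y\succ0$, and apply (2.2) to $\sqrt{n(1+\rho^2)}\,g$ with $t=s$. The conditional probability of the last inequality is at most
$$e^{n(1+\rho^2)s^2/2}\det(I+sY^{-1})^{-1/2}=e^{n(s^2+\eta^2)/2}\det(I+sY^{-1})^{-1/2}.\tag{4.5}$$

When $Y\succ0$, we have $\log\det(I+sY^{-1})\ge\operatorname{Tr}\varphi_\theta(M'+W')$, where
$$\varphi_\theta(t)=\log\Big(1+\frac s{\theta+s+\max\{t,-2\}}\Big).$$
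The denominator is at least $s/2$, so these functions are bounded and Lipschitz uniformly in $\theta$. By Lemma 2.4, outside an event of probability at most $e^{-cn^2}$,
$$\tfrac1n\operatorname{Tr}\varphi_\theta(M'+W')\ge\Phi(\theta+2s)-\Phi(\theta+s)-2\varepsilon.$$

We insert this and (4.5) into (4.4). The terms in $\eta$ cancel, and $\|M\|\ge\theta$. Thus
$$\gamma(O)\le e^{-n(\Psi(\theta)-\varepsilon)}+e^{-cn^2},\qquad\Psi(\theta)=\frac{\theta^2}4+\frac12\big[\Phi(\theta+2s)-\Phi(\theta+s)-s^2\big].$$
For $\theta\ge2-\varepsilon$ we have $\Psi'(\theta)\ge(\theta-1)/2>0$, so $\Psi(\theta)\ge\Psi(2-\varepsilon)$. Since $\Psi(2)=\Gamma$, letting $\varepsilon\to0$ completes the proof. $\square$

## 5 Systems with Several Norm Constraints

Partition $\{1,\dots,n\}$ into nonempty blocks $J_1,\dots,J_k$, and put $J_0=\{n+1\}$. Let $n_j=|J_j|$, and let $D_j$ be the diagonal projection onto the coordinates in $J_j$. We write $H_{ij}$ for the blocks of a matrix $H$.

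A **block class** for this partition is a Gordan class containing $\pm D_j$ for every $j$. Such a class admits upper and lower bounds on the norm of each block of variables. The Z-matrices form a block class for every partition.

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge3$ and every partition with $2\le k\le n$,*
$$e^{-c_1kn}\le\sup\{\omega(\mathcal C):\mathcal C\text{ is a block class}\}\le e^{-c_2kn}.$$
*For $k=n$ the supremum equals $2^{-n(n+1)/2}$, and the Z-matrices attain it.*

The upper bound rests on the fact that (2.1) passes to principal submatrices.

**Lemma 5.1.** *Let $\mathcal C$ be a block class, let $H\in\operatorname{int}\mathcal C$, and let $U$ be a union of blocks. If $H_{UU}\succeq0$, then $\operatorname{corank}H_{UU}\le1$.*

*Proof.* Let $T$ be the complement of $U$. For large $t$, add $tI$ to $H_{TT}$, and add $H_{UT}(H_{TT}+tI)^{-1}H_{TU}$ to $H_{UU}$. The first change preserves $\operatorname{int}\mathcal C$ and the second tends to zero, so the resulting matrix is an interior point. Its Schur complement on $U$ is $H_{UU}$. It is therefore positive semidefinite with the same corank as $H_{UU}$, and Lemma 2.2 applies. $\square$

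*Proof of Theorem 5.1.* We use the density proportional to $e^{-\|H\|^2/4}$, under which off-diagonal entries are standard Gaussian.

*Upper bound.* We may assume that $\mathcal C$ has nonempty interior. Let $M$ be the barycenter of the interior and put $p=\|M\|$. By (2.1), $p>0$.

Let $q=\lfloor(k+1)/3\rfloor$. Select the $2q$ smallest of the $k+1$ blocks, and let $R$ be the union of the others. Then $q\ge k/4$ and $|R|\ge(n+1)/3$. A random perfect matching of the selected blocks contains a given pair with probability $1/(2q-1)$. So some matching satisfies
$$\sum_{\{i,j\}}\|M_{ij}\|^2\le p^2/q.$$
For each pair $\pi=\{i,j\}$ of this matching, put $J=J_i\cup J_j$ and
$$\delta_\pi=\|M_{ij}\|+\|M_{RJ}\|^2/p.$$
The Cauchy–Schwarz inequality gives $\sum_\pi\delta_\pi\le2p$.

Fix $\pi$. Starting from the principal submatrix of $M$ on $R\cup J$, add $2pI$ on $R$, add $-\lambda_{\min}(M_{ii})I$ on $J_i$, and add $-\lambda_{\min}(M_{jj})I$ on $J_j$. Call the result $G$. Then
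$$pI\preceq G_{RR}\preceq3pI,\qquad G_{JJ}\succeq-\|M_{ij}\|I,$$
and a Schur complement gives $G+\delta_\pi I\succeq0$.

Let $v_i,v_j$ be unit null vectors of $G_{ii},G_{jj}$, extended by zero. Since $v_i^TGv_i=0$, there is $\mu\in[0,\delta_\pi]$ such that $\widehat G=G+\mu I$ is positive semidefinite and singular. By Lemma 5.1, its kernel is spanned by one vector $x$. Choose a unit vector $w_\pi\in\operatorname{span}\{v_i,v_j\}$ orthogonal to $x$. Then
$$w_\pi^T\widehat Gw_\pi\le2\delta_\pi,\qquad\widehat G_{RR}\preceq5pI.\tag{5.1}$$
Choose also a space $V_\pi$ of dimension $|R|-1$ consisting of vectors supported on $R$ and orthogonal to $x$.

Now let $V$ be the space of matrices
$$W=\sum_\pi W_\pi,\qquad W_\pi=g_\pi w_\pi^T+w_\pi g_\pi^T,\qquad g_\pi\in V_\pi.$$
Suppose that $M+W\in\operatorname{int}\mathcal C$. The principal submatrix belonging to a pair $\pi$ is affected only by $W_\pi$, and $W_\pi x=0$. Hence $\widehat G+tW_\pi$ is positive definite on $x^\perp$ for all $t\in[0,1]$, since the first failure would contradict Lemma 5.1.

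In particular $\widehat G+W_\pi\succeq0$. Let $u_\pi$ be the restriction of $\widehat Gw_\pi$ to $R$. The Cauchy–Schwarz inequality for this semidefinite form, together with (5.1), gives $\|u_\pi+g_\pi\|^2\le10p\delta_\pi$. Thus
$$\sum_\pi\|u_\pi+g_\pi\|^2\le20p^2.$$
Under $\gamma_V$, the family $(g_\pi)$ is a standard Gaussian vector of dimension $\ell=q(|R|-1)\ge kn/36$. Projecting each $u_\pi$ onto $V_\pi$ only decreases the sum. Lemma 2.3 and (2.2) with $t=1/40$ now yield
$$\omega(\mathcal C)\le e^{-p^2/4}\,e^{p^2/4}\,(41/40)^{-\ell/2}\le(41/40)^{-kn/72}.$$

*Lower bound.* Let $\mathcal K$ be the product, over $j=0,\dots,k$, of the Lorentz cones $\{(t,u)\in\mathbb R^{n_j}:t\ge\|u\|\}$. It is self-dual. Consider its symmetric Z-transformations, in the sense of [12, 14]:
$$\mathcal Z=\{H\in S^{n+1}:x^THy\le0\text{ whenever }x,y\in\mathcal K,\ x^Ty=0\}.$$
Orthogonal vectors of $\mathcal K$ are orthogonal block by block, so this convex cone contains every $\pm D_j$.

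Let $h_{ij}$ be the upper left entry of $H_{ij}$. Let $H_{ij}^\circ$ be $H_{ij}$ with this entry replaced by zero, and let $B_j$ be $H_{jj}$ without its first row and column. We claim that $H\in\mathcal Z$ whenever
$$h_{ij}\le-2\|H_{ij}^\circ\|_{\rm op}\quad(i<j),\qquad h_{jj}\le-\|B_j\|_{\rm op}\quad(n_j\ge2).$$
A vector $(t,u)$ of a Lorentz cone has norm at most $\sqrt2\,t$, so the off-diagonal blocks contribute non-positive terms to $x^THy$. Two nonzero orthogonal vectors of a Lorentz cone are positive multiples of $(1,u)$ and $(1,-u)$ with $\|u\|=1$. So each diagonal block contributes zero or a positive multiple of $h_{jj}-u^TB_ju\le0$. This proves the claim.

The displayed conditions are independent events. By the standard bound on the expected spectral norm of a Gaussian matrix, the norm in each condition is at most $C\sqrt{n_i+n_j}$ with probability at least $\frac12$. This norm is independent of $h_{ij}$, so each condition has probability at least $e^{-C'(n_i+n_j)}$. Here $C$ and $C'$ are absolute constants. Consequently
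$$\omega(\mathcal Z)\ge e^{-C'(k+2)(n+1)},$$
and in particular $\mathcal Z$ has nonempty interior.

We verify (2.1) by the usual Perron–Frobenius argument. Suppose that an interior point $H\succeq0$ has corank at least two. It has a null vector $u\ne0$ orthogonal to an interior point of $\mathcal K$, so $u\notin\mathcal K\cup(-\mathcal K)$. Projection onto the self-dual cone $\mathcal K$ gives $u=x-y$, with $x,y\in\mathcal K$ nonzero and orthogonal. Since $H$ is an interior point, $x^THy<0$. Then
$$(x+y)^TH(x+y)=u^THu+4x^THy<0,$$
a contradiction. By Lemma 2.2, $\mathcal Z$ is a block class.

*The case $k=n$.* Suppose that an interior point of a block class has a zero off-diagonal entry. Subtracting its diagonal gives an interior point with a zero principal submatrix of order two, contrary to Lemma 5.1. So each of the $n(n+1)/2$ entries above the diagonal has constant sign on the interior, and the solid angle is at most $2^{-n(n+1)/2}$. The Z-matrices have exactly this solid angle, and they form a block class by [7, Theorem 5.2]. $\square$
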